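# WEIGHTS COMPUTED FROM THE MEASUREMENTS BEAT THE WEIGHTED ℓ₁ THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signal in $\mathbb R^n$ has $k_i$ non-zero entries in the $i$-th of several known blocks, of size $n_i$, and is observed through $m\le n$ i.i.d. Gaussian measurements. With the best fixed weights, weighted ℓ₁ minimization needs about $\sum_i n_i\psi(k_i/n_i)$ measurements, where $\psi$ is the minimax risk of soft thresholding. We replace $\psi$ by the minimax risk $M$ over all scalar estimators, which is strictly smaller on $(0,1)$. For fixed $\varepsilon>0$, large $n$ and at most $c(\varepsilon)n$ blocks, $\sum_i n_iM(k_i/n_i)+\varepsilon n$ measurements recover any fixed signal exactly, except with exponentially small probability. The amplitudes are arbitrary, and the decoder is not told the $k_i$. Recovery is stable under noise that is independent of the matrix. The decoder solves a bounded number of linear programs and finds its weights by message passing. The constants depend on $\varepsilon$ and are not explicit.

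***Index Terms***— weighted ℓ₁ minimization, non-uniform sparsity, recovery threshold, minimax denoising, approximate message passing

## 1. INTRODUCTION

A sparse vector $\mathbf s$ can often be found from an underdetermined system $\mathbf y=\mathbf{As}$ by ℓ₁ minimization. If some blocks of coordinates are known to be sparser than others, fewer equations are needed by the program

$$\min\ \sum_i w_i\|\mathbf z^i\|_1\quad\text{subject to}\quad \mathbf{Az}=\mathbf y, \tag{1}$$

where $\mathbf z^i$ is the $i$-th block of $\mathbf z$.

For Gaussian $\mathbf A$, Khajehnejad et al. [2] studied (1) through Grassmann angles. Krishnaswamy, Oymak and Hassibi [1, Theorem 4.2] then used the method of Stojnic [3] to show that an explicit number $\alpha(\mathbf w)n$ of measurements is sufficient. Their bound is now known to be exact, and the best weights are known [4, 5, 6]. A further gain therefore cannot come from tuning $\mathbf w$ in advance.

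Two lines of work go below this threshold with the same matrix. Two-step reweighting [7] does so under assumptions on the distribution of the amplitudes. Donoho, Johnstone and Montanari [8] identified the transition of approximate message passing (AMP) with the minimax risk of its denoiser, and observed that the best denoiser beats soft thresholding.

The analysis in [8] rests on state evolution [9], which gives a small *relative error* after a fixed number of iterations. This falls short of recovery. For amplitudes $1,\frac12,\frac14,\dots$, a small relative error says nothing about most of the support.

**Contributions:** We prove exact recovery at the minimax threshold for arbitrary amplitudes. Fix $\varepsilon>0$, let $n$ be large, and let the number of blocks be at most $c(\varepsilon)n$. Theorem 4.1 shows that any fixed signal with

$$\sum_i n_iM(k_i/n_i)+\varepsilon n\le m\le n$$

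is recovered from $m$ Gaussian measurements with probability at least $1-\exp(-c(\varepsilon)n)$. The decoder needs only the partition and $\varepsilon$. It also satisfies an ℓ₂ error bound for approximately sparse signals and for noise independent of $\mathbf A$. In the regime of [1], the new threshold is strictly below $\inf_{\mathbf w}\alpha(\mathbf w)$ whenever some block has $0<k_i/n_i<1$.

The function $M$, and its role in AMP, come from [10, 8]. Our contribution is to pass through all amplitude scales in a bounded number of rounds while reusing one matrix. Each round gives weight zero to a linear number of new coordinates. We keep the set of these coordinates close to a level set of $|\mathbf s|$. There are so few such sets that a union bound removes their dependence on $\mathbf A$.

Section 2 gives the model and Section 3 the known theorems we use. Section 4 constructs and analyzes the decoder. Section 5 compares the result with earlier ones.

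## 2. SIGNAL MODEL

**Definition 2.1 (Non-uniform sparsity)** *Let $K_1,\dots,K_u$ partition $\{1,\dots,n\}$, with $|K_i|=n_i=\gamma_in$. A vector $\mathbf s$ has sparsity fractions $\beta_1,\dots,\beta_u$ if it has $k_i=\beta_in_i$ non-zero entries in $K_i$. Its support is denoted by $S$.*

The matrix $\mathbf A\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1)$ entries. We observe

$$\mathbf y=\mathbf{Ax}+\mathbf e,\qquad\text{and put}\qquad \nu=\|\mathbf x-\mathbf s\|+\|\mathbf e\|/\sqrt n .$$

The vectors $\mathbf x,\mathbf s,\mathbf e$ are fixed before $\mathbf A$ is drawn. The setting of [1] is $\nu=0$. Unmarked norms are Euclidean or operator norms, and $Z\sim\mathcal N(0,1)$.

For a measurable $\eta:\mathbb R\to\mathbb R$, let $R_\eta(\theta)=\mathbb E(\eta(\theta+Z)-\theta)^2$ and $\bar R_\eta=\sup_\theta R_\eta(\theta)$. Since the identity is a minimax estimator of a normal mean, $\bar R_\eta\ge1$.

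**Definition 2.2 (Minimax risks)** *For $0\le\beta\le1$,*

$$M(\beta)=\inf_{\eta:\ \bar R_\eta<\infty}\big[(1-\beta)R_\eta(0)+\beta\bar R_\eta\big],$$

$$\psi(\beta)=\inf_{a\ge0}\big[(1-\beta)\,\mathbb E(|Z|-a)_+^2+\beta(1+a^2)\big].$$

The second expression is the first one restricted to soft thresholding, so $M\le\psi$. The bound of [1] can be written as

$$\alpha(\mathbf w)=\min_{\tau\ge0}\sum_i\gamma_i\big[(1-\beta_i)\,\mathbb E(|Z|-\tau w_i)_+^2+\beta_i(1+\tau^2w_i^2)\big].$$

Indeed, Step 1 of their Theorem 4.2 is the stationarity condition in $\tau$, and Step 2 evaluates the minimum. Hence $\inf_{\mathbf w}\alpha(\mathbf w)=\sum_i\gamma_i\psi(\beta_i)$.

## 3. MAIN THEOREMS

Our analysis relies on three known results.

**Theorem 3.1 (Escape through a mesh [11])** *Let $\mathbf B$ be a standard Gaussian $a\times N$ matrix with $a<N$. Let $\Omega$ be a closed subset of the unit sphere, with width $\omega=\mathbb E\sup_{\mathbf z\in\Omega}\langle\mathbf Z,\mathbf z\rangle$ for standard Gaussian $\mathbf Z$. If $t=\sqrt a-\frac1{4\sqrt a}-\omega>0$, then $\ker\mathbf B$ misses $\Omega$ with probability at least $1-3.5\exp(-t^2/18)$.*

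**Theorem 3.2 (Gaussian concentration, see [12])** *If a set has standard Gaussian measure at least $1/2$, its $t$-neighborhood has measure at least $1-\exp(-t^2/2)$. For $a\ge b$, all singular values of a standard Gaussian $a\times b$ matrix lie within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2\exp(-t^2/2)$.*

**Theorem 3.3 (State evolution, noiseless case [13, Section 7])** *Let $\boldsymbol\Gamma\in\mathbb R^{a\times N}$ have i.i.d. $\mathcal N(0,1/a)$ entries, where $a/N$ has a positive finite limit. Let $\mathbf d$ be deterministic with $\|\mathbf d\|^2/a\to\tau_0^2>0$. Let $F_t:\mathbb R^N\to\mathbb R^N$ be deterministic and Lipschitz, uniformly in $N$. Assume that*

$$\tfrac1N\mathbb E\langle\mathbf d,F_t(\mathbf d+\mathbf Y)\rangle\quad\text{and}\quad\tfrac1N\mathbb E\langle F_t(\mathbf d+\mathbf Y),F_{t'}(\mathbf d+\mathbf Y')\rangle \tag{2}$$

*have finite limits whenever the $(Y_j,Y_j')$ are i.i.d. copies of a centered Gaussian pair. Put*

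$$\tau_{t+1}^2=\lim\tfrac1a\mathbb E\|F_t(\mathbf d+\tau_t\mathbf Z)-\mathbf d\|^2,\qquad b_t=\tfrac1a\mathbb E\operatorname{div}F_t(\mathbf d+\tau_t\mathbf Z),$$

*and assume $\tau_t>0$. Starting from $\mathbf d^0=0$ and $\mathbf r^0=\boldsymbol\Gamma\mathbf d$, iterate*

$$\mathbf z^t=\mathbf d^t+\boldsymbol\Gamma^T\mathbf r^t,\qquad \mathbf d^{t+1}=F_t(\mathbf z^t),\qquad \mathbf r^{t+1}=\boldsymbol\Gamma\mathbf d-\boldsymbol\Gamma\mathbf d^{t+1}+b_t\mathbf r^t .$$

*Then for fixed $t$, in probability, $\|\mathbf r^t\|^2/a\to\tau_t^2$ and $\Psi(\mathbf z^t)-\mathbb E\Psi(\mathbf d+\tau_t\mathbf Z)\to0$. Here $\Psi$ is any deterministic sequence of functions with*

$$|\Psi(\mathbf z)-\Psi(\mathbf z')|\le C\Big(1+\frac{\|\mathbf z\|+\|\mathbf z'\|}{\sqrt N}\Big)\frac{\|\mathbf z-\mathbf z'\|}{\sqrt N}.$$

## 4. ANALYSIS OF THE RECOVERY THRESHOLD

Fix $\varepsilon\in(0,1)$ and assume throughout that

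$$\sum_i n_iM(\beta_i)+\varepsilon n\le m\le n. \tag{3}$$

Positive constants $c,C$ may change from line to line. They depend only on $\varepsilon$ and on the accuracy parameter of the lemma in which they appear. We take $n$ large in terms of the same quantities.

### 4.1. A finite family of denoisers

We write $R_g$ for the risk of the estimator $z\mapsto z+g(z)$.

**Lemma 4.1** *There is a finite set $\mathcal F$ of compactly supported $C^2$ splines such that, for every $\beta\in[0,1]$, some $g\in\mathcal F$ satisfies*

$$(1-\beta)R_g(0)+\beta\bar R_g<M(\beta)+\varepsilon/10 .$$

*Proof.* Let $g$ be measurable with $\bar R_g<\infty$. Then $\mathbb Eg(\theta+Z)^2\le2\bar R_g+2$, so $\int_{\theta-1}^{\theta+1}g^2$ is bounded in $\theta$. Also, $R_g$ is continuous by dominated convergence.

Put $g_1(z)=\mathbb Eg(z+Y)$, where $Y$ is independent of $Z$ and has a smooth density supported near $0$. This function is smooth and bounded. Jensen's inequality gives $R_{g_1}(\theta)\le\mathbb ER_g(\theta+Y)$. Thus the maximal risk does not increase, and the risk at zero increases by as little as we wish.

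Next let $g_2(z)=\chi(z/b)g_1(z)$, where $\chi:\mathbb R\to[0,1]$ is smooth and compactly supported with $\chi(0)=1$. Replacing $\chi((\theta+Z)/b)$ by $\chi(\theta/b)$ and using convexity of the square, we get, uniformly in $\theta$,

$$R_{g_2}(\theta)\le\chi(\theta/b)R_{g_1}(\theta)+1-\chi(\theta/b)+O(1/b).$$

As $\bar R_g\ge1$, the two risks of interest exceed those of $g$ by arbitrarily little when $b$ is large. The same holds after approximating $g_2$ uniformly by a compactly supported cubic spline.

This gives a suitable spline for each $\beta$. The function $M$ is concave and upper semicontinuous on $[0,1]$, hence continuous. Each spline therefore works on a relatively open set of $\beta$, and compactness finishes the proof. ∎

For $g\in\mathcal F$, Stein's identity gives

$$R_g(\theta)=\mathbb E\,(1+2g'+g^2)(\theta+Z). \tag{4}$$

Moreover $R_g(\theta)\ge\mathbb E(|Z|-\|g\|_\infty)_+^2>0$. Let $R_{\max}=\max_{g\in\mathcal F}\bar R_g$.

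### 4.2. Message passing with an exponential guarantee

Let $\boldsymbol\Gamma$ be an $m_2\times N$ matrix whose columns are grouped in at most $u$ blocks, and let $\mathbf f\in\mathbb R^{m_2}$. Starting from $\mathbf d^0=0$ and $\mathbf r^0=\mathbf f$, iterate

$$\begin{aligned}
\hat\tau_t&=\|\mathbf r^t\|/\sqrt{m_2},& \mathbf z^t&=\mathbf d^t+\boldsymbol\Gamma^T\mathbf r^t,\\
d_j^{t+1}&=z_j^t+\hat\tau_t\,g_{t,j}(z_j^t/\hat\tau_t),& \hat b_t&=\frac1{m_2}\sum_j\big(1+g_{t,j}'(z_j^t/\hat\tau_t)\big),\\
\mathbf r^{t+1}&=\mathbf f-\boldsymbol\Gamma\mathbf d^{t+1}+\hat b_t\mathbf r^t .
\end{aligned}\tag{5}$$

The functions $g_{t,j}\in\mathcal F$ are the same for all $j$ in a block. They are chosen to minimize

$$U_t=\frac1{m_2}\sum_j(1+2g_{t,j}'+g_{t,j}^2)(z_j^t/\hat\tau_t),$$

which can be done block by block. If $\hat\tau_t=0$, the terms involving $g$ are set to zero. Tuning AMP by Stein's risk estimate is an idea from [14].

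**Lemma 4.2** *For every $\delta\in(0,1)$ there are $T,c,C$ with the following property. Let $\varepsilon n/2\le m_2\le N\le n$ and $u\le cn$, and let $\boldsymbol\Gamma$ have i.i.d. $\mathcal N(0,1/m_2)$ entries. Fix $\mathbf d\in\mathbb R^N$, and suppose that some block-constant choice $g_j^\circ\in\mathcal F$ satisfies*

$$\sum_j\sup_{\tau>0}R_{g_j^\circ}(d_j/\tau)\le(1-\varepsilon/2)m_2. \tag{6}$$

*Then with probability at least $1-\exp(-cn)$, simultaneously for all $\boldsymbol\xi$, iteration (5) with $\mathbf f=\boldsymbol\Gamma\mathbf d+\boldsymbol\xi$ satisfies*

$$\|\mathbf d^T-\mathbf d\|\le\delta\|\mathbf d\|+C\|\boldsymbol\xi\|.$$

*Proof.* Choose $T$ with $(1-\varepsilon/4)^T\le\delta^2/2$. By Theorem 3.2, $\|\boldsymbol\Gamma\|\le C_0=3\sqrt{2/\varepsilon}$ except with exponentially small probability. On this event all iterates up to time $T$ have norm at most $C\|\mathbf f\|$, because $g$ and $g'$ are bounded.

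For any constant $\zeta>0$, this settles the case $\|\boldsymbol\xi\|\ge\zeta\|\mathbf d\|$, with $C$ depending on $\zeta$. Since (5) is homogeneous, it remains to treat $\|\mathbf d\|^2=m_2$ and $\|\boldsymbol\xi\|\le\zeta\sqrt{m_2}$, for a $\zeta$ of our choice.

*Fixed plans.* A plan is a deterministic block-constant array $(g_{t,j})_{t<T}$ from $\mathcal F$. We first run (5) with a plan in place of the minimizing choice. Define

$$\tau_0=1,\qquad \varrho_t=\frac1{m_2}\sum_jR_{g_{t,j}}(d_j/\tau_t),\qquad \tau_{t+1}^2=\varrho_t\tau_t^2 .$$

Each $\varrho_t$ is bounded above and below by positive constants. Hence all $\tau_t$ with $t\le T$ lie in an interval $[\tau_{\min},\tau_{\max}]\subset(0,\infty)$ that depends only on $\varepsilon$ and $T$. Put $\omega=\min(\varepsilon/8,\delta^2/2,\tau_{\min}/2)$ and

$$\mathrm{Err}=\max_{t<T}\max\Big\{|\hat\tau_t-\tau_t|,\ |U_t-\varrho_t|,\ \big|\|\mathbf d^{t+1}-\mathbf d\|^2/m_2-\tau_{t+1}^2\big|\Big\}.$$

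*Stability.* Measure vectors in the norm $\|\cdot\|/\sqrt n$ and matrices in operator norm. Each $g\in\mathcal F$ is $C^2$ with compact support. Therefore $\tau g(z/\tau)$, $g(z/\tau)$ and $g'(z/\tau)$ are Lipschitz in $(z,\tau)$ on $\tau\ge\tau_{\min}/2$.

It follows that one iteration of a plan, including $\hat\tau_t,\hat b_t,U_t$, is a Lipschitz function of $(\boldsymbol\Gamma,\mathbf f,\mathbf d^t,\mathbf r^t)$ on bounded sets where $\hat\tau_t\ge\tau_{\min}/2$. The constant does not depend on $n$ or on the plan.

*Convergence.* We claim that for $\boldsymbol\xi=0$, $\mathrm{Err}\to0$ in probability, uniformly over dimensions, vectors $\mathbf d$ and plans. It suffices to show this along a subsequence of any given sequence of instances.

Consider the maps $F_{t,\sigma}(\mathbf z)_j=z_j+\sigma g_{t,j}(z_j/\sigma)$. For these maps, the quantities (2) are locally bounded and locally equicontinuous as functions of the scales $\sigma,\sigma'>0$ and of the covariance of the Gaussian pair. By the Arzelà–Ascoli theorem we may pass to a subsequence on which they converge locally uniformly, and on which $m_2/N$ and all $\tau_t$ converge.

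Theorem 3.3 now applies to the idealized run that uses $\lim\tau_t$ as its scale and the deterministic coefficients $b_t$. In that run, the empirical quantities $\hat\tau_t$, $\hat b_t$, $U_t$ and $\|\mathbf d^{t+1}-\mathbf d\|^2/m_2$ differ by $o(1)$ in probability from $\tau_t$, $b_t$, $\varrho_t$ and $\tau_{t+1}^2$. For $U_t$ we used (4). By stability and induction on $t$, the iterates of (5) differ from the idealized ones by $o(\sqrt n)$ in probability. This proves the claim.

*Exponential probability.* For a given plan, let $\mathcal E$ be the set of matrices with $\|\boldsymbol\Gamma\|\le C_0$ and $\mathrm{Err}\le\omega/2$ at $\boldsymbol\xi=0$. By the claim, $\mathcal E$ has probability at least $1/2$. By Theorem 3.2, $\boldsymbol\Gamma$ is within Frobenius distance $\zeta$ of $\mathcal E$ with probability at least $1-\exp(-\zeta^2m_2/2)$. If $\zeta$ is a small enough constant, stability then gives $\mathrm{Err}\le\omega$ for all $\|\boldsymbol\xi\|\le\zeta\sqrt{m_2}$.

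There are at most $|\mathcal F|^{uT}$ plans. If $u\le cn$ with $c$ small, the conclusion therefore holds for all plans at once, with probability at least $1-\exp(-cn)$.

*The minimizing choice.* On this event, the actual run coincides with the run of the plan it selects. Fix $t$ and replace row $t$ of that plan by $g^\circ$, marking the resulting quantities with $\circ$. This does not change $\mathbf z^t$, $\hat\tau_t$ or $\tau_t$, so $U_t\le U_t^\circ$. By (6),

$$\varrho_t\le U_t+\omega\le U_t^\circ+\omega\le\varrho_t^\circ+2\omega\le1-\varepsilon/4 .$$

Thus $\|\mathbf d^T-\mathbf d\|^2/m_2\le\tau_T^2+\omega\le\delta^2$. ∎

### 4.3. The decoder

Choose $a$ with $\mathbb E(|Z|-a)_+^2\le\varepsilon/200$. Then choose $\rho>0$ so small that

$$\rho(1+R_{\max})\le\varepsilon/10,\qquad 4a\sqrt\rho\le\tfrac14\sqrt{\varepsilon/10}. \tag{7}$$

Put $q=\lfloor\rho n\rfloor$, $m_1=\lceil\varepsilon n/10\rceil$ and $H=\lceil5/\rho\rceil$. Integers $T_h,J_h$ for $0\le h<H$ will be fixed in Section 4.5. All ties are broken by a fixed measurable rule.

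Reserve $m_1$ rows of $\mathbf A$ for validation. Call them $\mathbf V$ and the other rows $\mathbf W$, with data $\mathbf y_V$ and $\mathbf y_W$. Start with $L_0=\emptyset$. In round $h$, put $L=L_h$ and $m_2=m-2m_1-|L|$. Stop if $m_2<\varepsilon n/2$, and otherwise proceed as follows.

**Step 1:** Compute a candidate by weighted ℓ₁ minimization, with weight zero on $L$ and weight one elsewhere:

$$\mathbf x^L\in\arg\min\{\|\mathbf z_{L^c}\|_1:\ \mathbf{Wz}=\mathbf y_W\}.$$

**Step 2:** From $\mathbf W_L$ alone, compute a matrix $\mathbf P$ whose rows are an orthonormal basis of the orthogonal complement of the range of $\mathbf W_L$. Split $\mathbf{PW}_{L^c}$ into $\mathbf B$ with $m_1$ rows and $\mathbf G$ with $m_2$ rows. Split $\mathbf{Py}_W$ accordingly into $\mathbf y_B,\mathbf y_G$. Minimize $\|\mathbf z\|_1$ subject to $\mathbf{Bz}=\mathbf y_B$. Keep the $q$ entries of the solution that are largest in magnitude, set the others to zero, and call the result $\mathbf p$.

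**Step 3:** Run $T_h$ iterations of (5) with $\boldsymbol\Gamma=\mathbf G/\sqrt{m_2}$, $\mathbf f=(\mathbf y_G-\mathbf{Gp})/\sqrt{m_2}$ and blocks $K_i\setminus L$. Put $\hat{\mathbf s}=\mathbf p+\mathbf d^{T_h}$.

**Step 4:** Let $\hat\lambda$ be the $\lceil q/2\rceil$-th largest of the $|\hat s_j|$, and stop if $\hat\lambda=0$. Cut $[\hat\lambda/2,\hat\lambda)$ into $J_h$ equal intervals, each closed on the left and open on the right. Let $\theta$ be the midpoint of one that contains the fewest $|\hat s_j|$. Set

$$L_{h+1}=L\cup\{j\notin L:|\hat s_j|\ge\theta\}.$$

After at most $H$ rounds, output the candidate $\hat{\mathbf x}$ that minimizes $\|\mathbf{Vx}^L-\mathbf y_V\|$.

Zero weights on an estimated support appear in [15, 16], and selection by reserved measurements appears in [17].

### 4.4. One round with a deterministic set

The level sets $\Lambda_\theta=\{j:|s_j|\ge\theta\}$, $\theta>0$, are nested subsets of $S$. There are at most $n+1$ of them, and one is empty. Define

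$$D(L)=\min_{\theta>0}|L\,\triangle\,\Lambda_\theta|,\qquad \lambda(L)=\text{the }(q+1)\text{-th largest of }|s_j|,\ j\notin L .$$

**Lemma 4.3** *For every integer $J\ge4/\rho$ there are $T,\zeta,c,C$ with the following property. Let $u\le cn$, and fix $L$ with $D(L)\le q$. Then $m_2\ge\varepsilon n/2$. With probability at least $1-\exp(-cn)$, a round started at $L$ with parameters $T,J$ satisfies:*

*(a) $\|\mathbf x^L-\mathbf x\|\le C(\lambda(L)\sqrt n+\nu)$.*

*(b) If $\nu<\zeta\lambda(L)\sqrt n$, the round produces a set $L^+$ with*

$$|L^+|\ge|L|+q/2,\qquad D(L^+)\le D(L)+2n/J .$$

*Proof.* Write $\lambda=\lambda(L)$ and $N=n-|L|$.

*Counting measurements.* On block $K_i$, let $g_j^\circ$ be a spline given by Lemma 4.1 for $\beta_i$. Give coordinate $j$ of a vector the cost $R_{g_j^\circ}(0)$ if the entry is zero, and $\bar R_{g_j^\circ}$ otherwise. By (3), the total cost of $\mathbf s$ is at most $m-0.9\varepsilon n$.

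Every coordinate in $S$ costs at least $1$, and $|L\cap S|\ge|L|-q$. Hence, for any $q$-sparse $\mathbf p$, the cost of $\mathbf s_{L^c}-\mathbf p$ is at most

$$m-0.9\varepsilon n-|L|+q+qR_{\max}\ \le\ m_2-\varepsilon n/2\ \le\ (1-\varepsilon/2)m_2. \tag{8}$$

Here we used (7) and $2m_1\le0.3\varepsilon n$. Costs are non-negative, so $m_2\ge\varepsilon n/2$. Also $m_2+2m_1\le N\le n$.

*Matrix estimates.* Given $\mathbf W_L$, the matrices $\mathbf B$ and $\mathbf G$ are independent and standard Gaussian. The two dimensions of each of $\mathbf W$, $\mathbf W_L$ and $\mathbf B$ differ by at least $\varepsilon n/10$. By Theorem 3.2, with probability at least $1-\exp(-cn)$, the singular values of these three matrices lie in $[c\sqrt n,3\sqrt n]$ and $\|\mathbf G\|\le3\sqrt n$.

The unit vectors with $\|\mathbf z\|_1\le4\sqrt q$ have width at most

$$4a\sqrt q+\big(n\,\mathbb E(|Z|-a)_+^2\big)^{1/2}\le\sqrt{m_1}/2 .$$

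To see this, split the Gaussian vector into its clipping at $\pm a$ and the remainder. By Theorem 3.1 we may therefore also assume

$$\|\mathbf z\|\le\|\mathbf z\|_1/(4\sqrt q)\quad\text{for all }\mathbf z\in\ker\mathbf B. \tag{9}$$

*The two linear programs.* We use a standard argument (see [18]). Suppose that $\|\mathbf v-\mathbf s_{L^c}\|\le C\nu$, that $\mathbf z\in\ker\mathbf B$, and that $\|\mathbf v+\mathbf z\|_1\le\|\mathbf v\|_1$. Let $I$ index the $q$ largest entries of $\mathbf s_{L^c}$ in magnitude. By the triangle inequality and (9),

$$\|\mathbf z\|_1\le2\|\mathbf z_I\|_1+2\|\mathbf v_{I^c}\|_1\le\tfrac12\|\mathbf z\|_1+2(n\lambda+C\nu\sqrt n).$$

A second use of (9) gives

$$\|\mathbf z\|\le C(\lambda\sqrt n+\nu). \tag{10}$$

For Step 1, write $\mathbf y_W=\mathbf{Wx}'$ with $\mathbf x'=\mathbf x+\mathbf W^\dagger\mathbf e_W$, so that $\|\mathbf x'-\mathbf s\|\le C\nu$. The difference $\boldsymbol\Delta=\mathbf x^L-\mathbf x'$ lies in $\ker\mathbf W$, so $\boldsymbol\Delta_{L^c}\in\ker\mathbf B$. Thus (10) applies to $\boldsymbol\Delta_{L^c}$, with $\mathbf v=\mathbf x'_{L^c}$. The identity $\mathbf W_L\boldsymbol\Delta_L=-\mathbf W_{L^c}\boldsymbol\Delta_{L^c}$ gives $\|\boldsymbol\Delta_L\|\le C\|\boldsymbol\Delta_{L^c}\|$. This proves (a).

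For Step 2, split $\mathbf{Pe}_W$ into $\mathbf e_B,\mathbf e_G$ and apply (10) with $\mathbf v=\mathbf x_{L^c}+\mathbf B^\dagger\mathbf e_B$. The minimizer is within $C(\lambda\sqrt n+\nu)$ of $\mathbf s_{L^c}$, which is within $\lambda\sqrt n$ of a $q$-sparse vector. Since $\mathbf p$ is a best $q$-sparse approximation of the minimizer, the vector $\mathbf d=\mathbf s_{L^c}-\mathbf p$ satisfies

$$\|\mathbf d\|\le C_1(\lambda\sqrt n+\nu),$$

where $C_1\ge1$ depends only on $\varepsilon$.

*Message passing.* Condition on $\mathbf W_L$ and $\mathbf B$. Then $\mathbf d$ is fixed and $\mathbf G$ is still standard Gaussian. Inequality (8) implies (6). Moreover $\mathbf f=\boldsymbol\Gamma\mathbf d+\boldsymbol\xi$, where

$$\boldsymbol\xi=\boldsymbol\Gamma(\mathbf x-\mathbf s)_{L^c}+\mathbf e_G/\sqrt{m_2}$$

has norm at most $C\nu$ when $\|\mathbf G\|\le3\sqrt n$. Apply Lemma 4.2 with $\delta=1/(16C_1J^{3/2})$. If $\zeta$ is small enough, the hypothesis of (b) gives

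$$\|\hat{\mathbf s}-\mathbf s_{L^c}\|\le\delta C_1\lambda\sqrt n+C\nu\le\frac{\lambda\sqrt n}{8J^{3/2}}. \tag{11}$$

*The new set.* Under this hypothesis $\lambda>0$. Call $j\notin L$ bad if $|\hat s_j-s_j|>\lambda/(8J)$. By (11), at most $n/J\le q/2$ indices are bad. At least $q+1$ indices outside $L$ have $|s_j|\ge\lambda$, so $\hat\lambda\ge\lambda/2>0$. Since $\theta<\hat\lambda$, at least $q/2$ indices are added to $L$.

The chosen interval has half-length $\hat\lambda/(4J)\ge\lambda/(8J)$ and contains at most $n/J$ of the $|\hat s_j|$. If $j$ is not bad and $|\hat s_j|$ is outside this interval, then $|\hat s_j|\ge\theta$ exactly when $|s_j|\ge\theta$. Therefore

$$|L^+\,\triangle\,(L\cup\Lambda_\theta)|\le2n/J .$$

The union of two level sets is a level set, so $D(L\cup\Lambda_\theta)\le D(L)$. This proves (b). ∎

### 4.5. All rounds

**Theorem 4.1** *For every $\varepsilon\in(0,1)$ there are $c,C,n_0>0$ and a choice of the parameters $T_h,J_h$, all depending only on $\varepsilon$, such that the following holds. Let $n\ge n_0$, let the partition have $u\le cn$ blocks, and let $\mathbf s$ have $k_i$ non-zero entries in $K_i$, where*

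$$\sum_{i=1}^un_i\,M(k_i/n_i)+\varepsilon n\le m\le n .$$

*Fix $\mathbf x\in\mathbb R^n$ and $\mathbf e\in\mathbb R^m$, and let $\mathbf y=\mathbf{Ax}+\mathbf e$ with $\mathbf A$ standard Gaussian. With probability at least $1-\exp(-cn)$, the decoder of Section 4.3 returns $\hat{\mathbf x}$ with*

$$\|\hat{\mathbf x}-\mathbf x\|\le C\big(\|\mathbf x-\mathbf s\|+\|\mathbf e\|/\sqrt n\big).$$

*In particular, if $\mathbf y=\mathbf{As}$, it returns $\mathbf s$ exactly with this probability. The decoder uses only $\mathbf A$, $\mathbf y$, the partition and $\varepsilon$. It solves at most $C$ linear programs and performs at most $Cn^3$ further operations on real numbers.*

*Proof.* We choose the parameters backwards, starting from $\delta_H=\rho/2$. Given $\delta_{h+1}$, put $J_h=\lceil4/\delta_{h+1}\rceil$, and let $T_h,\zeta_h,c_h$ be supplied by Lemma 4.3 for $J_h$. Then choose $0<\delta_h\le\delta_{h+1}/2$ so small that

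$$-\delta_h\log\delta_h-(1-\delta_h)\log(1-\delta_h)\le c_h/2 .$$

The number $H$ of rounds was fixed before any of these accuracies, so the choice is not circular. We take $c\le\min_hc_h$.

At most $(n+1)\exp(c_hn/2)$ sets $L$ have $D(L)\le\delta_hn$, and each of them has $D(L)\le q$. By a union bound, with probability at least $1-\exp(-cn)$, the conclusions of Lemma 4.3 hold for every $h<H$ and every such $L$. On this event they apply to the random set $L_h$ whenever $D(L_h)\le\delta_hn$. Counting the possible outcomes of an adaptive choice in this way is familiar from adaptive data analysis [19].

We have $D(L_0)=0$. Suppose that $D(L_h)\le\delta_hn$ and $\nu<\zeta_h\lambda(L_h)\sqrt n$. Then (b) gives

$$D(L_{h+1})\le\delta_hn+2n/J_h\le\delta_{h+1}n,\qquad|L_{h+1}|\ge|L_h|+q/2 .$$

This cannot happen in all $H$ rounds, because $Hq/2>n$. So some round $h<H$ starts with $D(L_h)\le\delta_hn$ and $\lambda(L_h)\sqrt n\le\nu/\zeta_h$. By (a), its candidate $\mathbf x^*$ satisfies $\|\mathbf x^*-\mathbf x\|\le C\nu$.

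The candidates, at most $H$ in number, are independent of $\mathbf V$. By Theorem 3.2, except with exponentially small probability, they all satisfy

$$\tfrac12\sqrt{m_1}\,\|\mathbf x^L-\mathbf x\|\le\|\mathbf V(\mathbf x^L-\mathbf x)\|\le2\sqrt{m_1}\,\|\mathbf x^L-\mathbf x\| .$$

Comparing the validation residuals of $\hat{\mathbf x}$ and $\mathbf x^*$ gives

$$\|\hat{\mathbf x}-\mathbf x\|\le4\|\mathbf x^*-\mathbf x\|+4\|\mathbf e\|/\sqrt{m_1}\le C\nu .$$

Finally, each round consists of two linear programs, one orthogonalization, sorting, and a bounded number of iterations of (5). ∎

## 5. RESULTS

**Comparison with fixed weights:** The gain over [1] is a positive fraction of $n$, by the following lemma. The gap between $M$ and $\psi$ was observed in [8]; we include a proof.

**Lemma 5.1** *$M(\beta)<\psi(\beta)$ for all $0<\beta<1$.*

*Proof.* The infimum defining $\psi(\beta)$ is attained at some $a>0$, since the objective is coercive and has negative derivative at $0$. Let $\eta(z)=\operatorname{sgn}(z)(|z|-a)_+$ and $X=\theta+Z$. Stein's identity gives

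$$R_\eta(\theta)=1+a^2-\mathbb E\big[(2+a^2-X^2)\mathbf 1_{|X|<a}\big]<1+a^2 .$$

Put $\phi(z)=\eta(z)\mathbf 1_{|z|\le a+1}$, $\kappa=\mathbb E\phi(Z)^2>0$ and $\eta_t=\eta-t\phi$ for $0<t<1$. Then

$$R_{\eta_t}(0)\le R_\eta(0)-t\kappa,\qquad R_{\eta_t}(\theta)\le R_\eta(\theta)+t(3+2|\theta|)\,\mathbb P(|X|\le a+1).$$

The coefficient of $t$ in the second bound tends to zero as $|\theta|\to\infty$. Outside some compact interval it is therefore at most $(1-\beta)\kappa/(2\beta)$. On that interval, $R_{\eta_t}\le1+a^2$ for small $t$. Hence $M(\beta)\le\psi(\beta)-t(1-\beta)\kappa/2$. ∎

**Corollary 5.1** *In the regime of [1], where $u$, $\gamma_i>0$, $\beta_i$ and $\alpha=m/n\le1$ are fixed, every fixed non-uniformly sparse signal is recovered from noiseless Gaussian measurements with probability at least $1-\exp(-cn)$, for large $n$, whenever*

$$\alpha>\alpha_*:=\sum_i\gamma_iM(\beta_i).$$

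*If some $\beta_i\in(0,1)$, then $\alpha_*<\inf_{\mathbf w}\alpha(\mathbf w)$.*

*Proof.* Apply Theorem 4.1 with $0<\varepsilon<\alpha-\alpha_*$. The last claim follows from Lemma 5.1 and $M\le\psi$. ∎

For ratios between these two thresholds, program (1) fails with high probability for every fixed choice of block weights [5, 6], while the present decoder succeeds. Numerical values reported in [8] are about $M=0.30$ against $\psi=0.33$ at $\beta=0.1$, and $0.18$ against $0.20$ at $\beta=0.05$. Our proofs do not use these values.

**Comparison with other decoders:** For one block, Corollary 5.1 gives exact recovery below the Donoho–Tanner threshold for each sparse signal, whatever its amplitudes. We know of no earlier proof of this for i.i.d. Gaussian matrices and a decoder of comparable cost.

The guarantee of [7] excludes amplitudes of constant magnitude. Finite-sample forms of state evolution [20] let the number of iterations grow with $n$, but here the dynamic range of $\mathbf s$ is not bounded by any function of $n$. Spatial coupling [21] reaches lower rates by changing the matrix. Lattice methods [22] need arithmetic structure in the amplitudes.

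### 5.1. Conclusion

Computing the weights from the measurements lowers the threshold from $\sum_i\gamma_i\psi(\beta_i)$ to at most $\sum_i\gamma_iM(\beta_i)$. It also removes the need to know the sparsity fractions.

As in [1], the guarantee is for each fixed signal in the linear regime, rather than for all signals with one matrix. The constants come from compactness arguments and a backward recursion, so we make no claim about practical problem sizes. We also prove no lower bound for general efficient decoders. The results of [23] on first-order methods suggest that going below $\alpha_*$ for all amplitudes would require different techniques.
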